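# H+1 HEADS EXPRESS MORE THAN H HEADS AT EVERY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hierarchy of attention heads is known to be strict for one-layer transformers with feed-forward blocks. We prove that it is strict for every number of layers, in two settings: causal transformers with arbitrary positional encoding and subpolynomial precision, and unmasked transformers with no positional encoding and unlimited precision. We also realize the one-layer hierarchy with additive positional encoding.

---

Does one more attention head per layer let a transformer solve new problems, if its dimension and feed-forward blocks may be as large as we like? Steifer & Naskręcki (2026) posed this question for every number $h$ of heads and every number $\ell$ of layers, and answered it for $\ell=1$. Their function $\mathsf{PowGraph}_k$ tests whether $|y|\ge |x|^k$, where $|\cdot|$ counts ones, and needs exactly $k$ heads in one layer.

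Their lower bound rests on the fact that $h$ heads in a single layer can only test polynomials of degree at most $h$ in the input bits. With a second layer this fails, and $\mathsf{PowGraph}_k$ becomes easy: one layer counts the ones, and the next looks up the $k$-th power in the positional encoding. Deeper models therefore need both a new task and a new argument.

**Main result:** We define a binary language $\mathsf{PowChase}_{k,\ell}$, in which the arguments of $\mathsf{PowGraph}_k$ must first be found by following pointers. For all $k,\ell\ge2$:

- no causal $\ell$-layer transformer of precision $N^{o(1)}$ with $k-1$ heads per layer recognizes it, whatever its positional encoding (the lower bound);
- a causal $\ell$-layer transformer of precision $O(\log N)$ with $k$ heads per layer recognizes it, using an additive, length-independent positional encoding (the upper bound).

Here $N$ is the input length. Arithmetic is exact, and precision $p$ only means that embeddings are bounded by $2^p$ and accepting outputs are at least $2^{-p}$. The lower bound allows any number of heads before the last layer.

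A separate argument gives the hierarchy at every depth $\ell\ge 2$ for unmasked transformers without positional encoding. It needs no assumption on precision, and it shows that one extra head in any layer after the first yields a new language. Finally, we compute $\mathsf{PowGraph}_k$ with one layer, $k$ heads and an additive encoding, which Steifer & Naskręcki left open.

For $\ell\ge2$ with positional encoding, we do not settle the cases of unmasked attention or unlimited precision.

**Related work** Head separations for one-layer attention-only models are due to Tesfaye et al. (2026) and Rajaraman et al. (2026). With feed-forward blocks, the theorem of Steifer & Naskręcki builds on Kozachinskiy et al. (2026) and Hsu (2026). Van Doornmalen et al. (2026) separate one head from two with an additive encoding and ask for the same with more heads. All these separations concern one layer.

Our causal lower bound adapts the indistinguishable decompositions of Chen et al. (2024), who proved a depth hierarchy for causal transformers of limited precision. The growing tables, the selector at the end of the input and the layer-by-layer fixing of information come from their work. They use indistinguishability to show that the output cannot depend on a table entry. In our task it can. We continue their induction through many further tables and extract a cube of inputs on which the whole model behaves as a one-layer transformer. Chen et al. also show that polynomial size lower bounds for unmasked transformers face a barrier from circuit complexity.

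Without masks or positions, transformers act on letter frequencies (see Sälzer et al., 2025). Our argument in that setting uses chains of exponentials in the style of Khovanskii (1991). Dooley et al. (2026) used his theory to bound the VC dimension of transformers, and Filom et al. (2020) studied differential equations satisfied by feed-forward networks.

## 1 Model and main result

Write $[n]=\{1,\dots,n\}$. All norms are maximum norms. The *density* of a subset of a finite set is the fraction of elements it contains.

An $\ell$-layer transformer $T$ over an alphabet $\Sigma$ has an arbitrary embedding $e_N:[N]\times\Sigma\to\mathbb R^D$ for each length $N$. On input $z$, position $i$ starts in the state $\xi_i^0=e_N(i,z_i)$. Layer $t$ has $H_t\ge1$ heads. A head with matrices $W_Q,W_K,W_V$ outputs at position $i$

$$\frac{\sum_j e^{\sigma_j}v_j}{\sum_j e^{\sigma_j}},\qquad \sigma_j=\langle W_Q\xi_i^{t-1},W_K\xi_j^{t-1}\rangle,\quad v_j=W_V\xi_j^{t-1}.\tag{1}$$

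We call $\sigma_j$ the score and $v_j$ the value of $j$. The sums range over $j\le i$ if $T$ is *causal*, and over all $j$ if $T$ is *unmasked*. A finite network $\Phi_t$ of affine maps and ReLU gates computes $\xi_i^t$ from $\xi_i^{t-1}$ and the head outputs. The last network returns a scalar, whose value at position $N$ is denoted $T(z)$. The word is accepted if $T(z)>0$.

Only the embedding may depend on $N$. It is *additive* if $e_N(i,a)=\mathrm{PE}_N(i)+\mathrm{TE}(a)$, and *length-independent* if it does not depend on $N$.

The *precision* of $T$ is the least $p=p(N)\ge\log_2N$ such that all embeddings at length $N$ have norm at most $2^p$, and $T(z)\ge2^{-p}$ for every accepted $z$ of length $N$.

For $d=(x_1,y_1,\dots,x_K,y_K)\in\{0,1\}^{2K}$, let $\mathsf{PowGraph}_k(d)=\mathbf 1\{|y|\ge|x|^k\}$. We use the following result.

**Theorem A** (Steifer & Naskręcki, 2026, Theorem 1.1). *Let $k\ge2$. Consider a one-layer transformer with arbitrary embeddings whose network reads only the head outputs. If it computes $\mathsf{PowGraph}_k$ on $\{0,1\}^{2K}$ for every $K$, then it has at least $k$ heads.*

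**The language.** Fix $k,\ell\ge2$. Words of $\mathsf{PowChase}_{k,\ell}$ have length $N=2^g$ with $g\ge g_0$, where $g_0$ is a sufficiently large constant depending on $k,\ell$. Let $2^{K-1}$ be the largest power of two dividing $g$. Every $K\ge1$ occurs for infinitely many $g$. Put

$$r=\ell-2+2K,\qquad n=2^{\lfloor g/(4\ell r)\rfloor},\qquad m=n^{2r},\qquad P=\{0,\dots,16m-1\}.$$

Since $r=O(\log g)$, the number $n$ eventually exceeds every fixed power of $g$. Elements of $P$ are *pointers*, written with $\beta=\log_2(16m)\le g$ bits. For $t\ge1$ define the sets of *addresses*

$$A_t=P^{\tau(t)}\times[n]^t,\qquad \tau(t)=\min\{t,\ell-1\},\qquad a_t=|A_t|.$$

A word of length $N$ is read as an ignored prefix followed by blocks $B_rB_{r-1}\cdots B_1B_0$.

- $B_0$ consists of a pointer $\pi_0$ and a field of $n^r$ bits indexed lexicographically by $[n]^r$. The *selector* $w\in[n]^r$ is the index of the last 1 in this field, or the last index if there is none.
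- For $1\le t\le\ell-2$, the *pointer table* $B_t$ lists one pointer $B_t[\alpha]$ for each $\alpha\in A_t$.
- For $\ell-1\le t\le r$, the *data table* $B_t$ lists one bit $B_t[\alpha]$ for each $\alpha\in A_t$.

For $t\le r$ we have $a_t\le n^{3\ell r}\le N^{3/4}$, so the blocks fit into the second half of the word. Define successively

$$\alpha_t=(\pi_0,\dots,\pi_{\tau(t)-1};\,w_1,\dots,w_t),\qquad \pi_t=B_t[\alpha_t]\ \text{ for } 1\le t\le\ell-2.$$

The *retrieved word* is $d=(B_{\ell-1}[\alpha_{\ell-1}],\dots,B_r[\alpha_r])\in\{0,1\}^{2K}$. The input belongs to $\mathsf{PowChase}_{k,\ell}$ if $\mathsf{PowGraph}_k(d)=1$.

**Theorem 1.1.** *Let $k,\ell\ge2$. No causal $\ell$-layer transformer of precision $N^{o(1)}$ with $H_\ell<k$ recognizes $\mathsf{PowChase}_{k,\ell}$.*

**Theorem 1.2.** *Let $k,\ell\ge2$. Some causal $\ell$-layer transformer of precision $O(\log N)$, with an additive, length-independent embedding, recognizes $\mathsf{PowChase}_{k,\ell}$. It has two heads in the first layer, $k$ in the last, and one in each other layer.*

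Taking $k=h+1$ separates $h+1$ heads from $h$ heads at depth $\ell$. At depth one, Theorem A is matched as follows.

**Theorem 1.3.** *For every $k\ge2$, some one-layer transformer with $k$ heads and an additive, length-dependent embedding computes $\mathsf{PowGraph}_k$ at all even lengths. Its network is an affine function of the head outputs.*

Call a transformer *position-free* if it is unmasked and $e_N(i,a)$ depends only on $a$. Put

$$\rho(T)=6(H_2+\dots+H_{\ell-1})+2H_\ell$$

for $\ell\ge2$, and $\rho(T)=0$ for $\ell=1$.

**Theorem 1.4.** *For all $\ell\ge2$ and $H_1,\dots,H_\ell\ge1$, there is a position-free transformer $T$ over $\{0,1,2\}$ with these head counts such that every position-free transformer $T'$ accepting the same language has $\rho(T')\ge\rho(T)$.*

With $h$ heads in each layer we have $\rho=(6\ell-10)h$, so this too separates $h+1$ heads from $h$ heads.

## 2 The lower bound

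Suppose that $T$ contradicts Theorem 1.1. Fix $K$, and let $N$ tend to infinity through the lengths with this value of $K$. Then $r$ is constant and $n=N^{\Omega(1)}$, so

$$g\le p=n^{o(1)}.\tag{2}$$

In this section the ignored prefix always consists of zeros.

### 2.1 From blocks to summaries

Fix a head and a querying state. The *summary* of a nonempty set $J$ of positions is the pair

$$\lambda_J=\ln\sum_{j\in J}e^{\sigma_j},\qquad \mu_J=\sum_{j\in J}e^{\sigma_j-\lambda_J}v_j.$$

**Lemma 2.1.** *The following hold, with implied constants depending only on $T$.*

1. *The output (1) is unchanged if a set $J$ of attended positions is replaced by one position with score $\lambda_J$ and value $\mu_J$.*
2. *All states have norm $O(2^p)$. Summaries formed from vectors of this size have norm $2^{O(p)}$.*
3. *On this range, a summary is a $2^{O(p)}$-Lipschitz function of the querying state and the states on $J$. The new state of a position is a $2^{O(p)}$-Lipschitz function of its old state and the summaries, for all heads, of any partition of the positions it attends to.*

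*Proof.* The first claim is immediate from (1). Head outputs are convex combinations of values, and each $\Phi_t$ is Lipschitz. By induction, states have norm $O(2^p)$. Scores are then $O(2^{2p})$, and $\ln N\le p$, which gives the second claim.

For the third, put $\omega_j=e^{\sigma_j-\lambda_J}$. Then

$$\frac{\partial\lambda_J}{\partial\sigma_j}=\omega_j,\qquad \frac{\partial\mu_J}{\partial\sigma_j}=\omega_j(v_j-\mu_J),\qquad \frac{\partial\mu_J}{\partial v_j}=\omega_j\,\mathrm{Id}.$$

The $\omega_j$ sum to one. Hence, for values of norm at most $V$, the summary is $(2V+1)$-Lipschitz in the scores and values, whatever the size of $J$. Scores and values are $O(2^p)$-Lipschitz in the states. By the first claim, the same estimate applies when summaries are combined into a head output. □

Let $\delta=2^{-Cp}$, where the constant $C$ will be chosen in Section 2.4. Two vectors are *close* if their distance is at most $2^{O(p)}\delta$, with an implied constant independent of $C$. Applying the maps of Lemma 2.1 a bounded number of times preserves closeness.

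An *item* is one of the following:

- the list of states of one position after layers $0,\dots,\ell-1$;
- the list of summaries of one set, for one querying state and all heads of one layer.

In a grid of mesh $\delta$, an item can occupy at most $2^b$ cells, where $b=O(p)$ for fixed $C$. By (2), $gb=o(n)$.

Suppose that $L$ items are functions of an element of a finite set $R$. To *pin* them is to pass to a largest subset of $R$ on which each item stays in a single cell. This shrinks $R$ by a factor of at most $2^{Lb}$. We call $Lb$ the *cost*.

**Plan of the proof.** We process the tables from right to left. For each table we retain a few possible contents, and we pin its states so that they barely depend on the tables to its left. Each pointer table also lets us keep $B_0$ ignorant of the data for one more layer. In the end two contents remain for each data table, and they differ at the addressed cell. On the resulting cube of inputs, the first $\ell-1$ layers act, up to a small error, as an embedding of the individual retrieved bits. Theorem A then applies to the last layer.

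### 2.2 Choosing a few tables

The next lemma is an instance of dependent random choice (see Fox & Sudakov, 2011).

**Lemma 2.2.** *Let $(V,\kappa)$ be $(P,m)$ or $(\{0,1\},2)$. Let $A,Y$ be nonempty finite sets, let $R\subseteq V^A\times Y$ have density at least $2^{-\Delta}$, and let $I\subseteq A$ satisfy $|I|\ge16(\Delta+1)$. There are tables $X^1,\dots,X^\kappa\in V^A$ such that*

$$R'=\{y\in Y:(X^j,y)\in R\text{ for all }j\}$$

*has density at least $2^{-\kappa\Delta-1}$, and:*

- *if $V=P$, there are at least $m|I|/2$ distinct pairs $(\alpha,X^j[\alpha])$ with $\alpha\in I$ and $j\in[m]$;*
- *if $V=\{0,1\}$, the two tables differ on at least $|I|/4$ addresses of $I$.*

*Proof.* Draw the tables independently and uniformly. A given $y$ lies in $R'$ with probability equal to the $\kappa$-th power of the density of its fiber in $R$. By convexity, the expected density of $R'$ is at least $2^{-\kappa\Delta}$.

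For $V=P$, reveal the $m|I|$ entries one by one. Given the past, each repeats an earlier pair with probability at most $1/16$. The probability that at least half are repeats is at most $2^{m|I|}16^{-m|I|/2}=2^{-m|I|}$. For $V=\{0,1\}$, Hoeffding's inequality bounds the probability of fewer than $|I|/4$ differences by $e^{-|I|/8}$.

In both cases the listed condition fails with probability at most $2^{-\kappa|I|/16}\le2^{-\kappa\Delta-1}$. Samples satisfying it therefore contribute at least $2^{-\kappa\Delta-1}$ to the expected density, and one of them is as required. □

### 2.3 From tables to a cube

Let $Z_0$ be the set of contents of $B_0$ whose selector field has exactly one 1. Then $|Z_0|=16mn^r$, and $B_0$ has at most $2n^r$ positions.

Given sets $Z_1,Z_2,\dots$ of contents of $B_1,B_2,\dots$, define *live* addresses recursively. Every address in $A_1$ is live. An address in $A_{t+1}$ is live if its truncation $\alpha\in A_t$ is live and

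- for $t\le\ell-2$: its last pointer equals $X[\alpha]$ for some $X\in Z_t$;
- for $t\ge\ell-1$: the set $Z_t$ consists of two tables that differ at $\alpha$.

**Proposition 2.3.** *For large $N$ and each $0\le t\le r$, there are nonempty sets $Z_1,\dots,Z_t$ and a set $R_t$ of tuples $(B_{t+1},\dots,B_r)$ with the following properties. Let $\mathcal F_t$ be the set of inputs $Z_0\times\dots\times Z_t\times R_t$.*

*(a) $R_t$ has density $2^{-o(a_{t+1})}$, and at least $32^{-t}a_{t+1}$ addresses in $A_{t+1}$ are live.*

*(b) For $1\le s\le t$, inputs in $\mathcal F_t$ with the same $B_s$ have close states on $B_s$ after each of the layers $0,\dots,\ell-1$.*

*(c) For $j=\tau(t+1)$, inputs in $\mathcal F_t$ with the same $B_0,\dots,B_{j-1}$ have close states on $B_0$ after layer $j$.*

*Proof.* Let $t=0$. Each position of $B_0$ has two possible initial states. For each of them, pin the first-layer summaries of the set of positions to the left of $B_0$. The cost is at most $4n^rb=o(a_1)$. This gives (a), and (c) follows from Lemma 2.1. Property (b) is vacuous.

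Now let $t\ge1$, and assume the statement for $t-1$.

*Choosing $Z_t$.* Let $2^{-\Delta}$ be the density of $R_{t-1}$, and let $I$ be the set of live addresses in $A_t$. By (a), $|I|\ge16(\Delta+1)$ for large $N$. Apply Lemma 2.2, with $Y$ the set of all tuples $y=(B_{t+1},\dots,B_r)$, which is a singleton if $t=r$. Let $Z_t$ be the set of tables obtained. We will take $R_t\subseteq R'$, so that $\mathcal F_t\subseteq\mathcal F_{t-1}$.

For a pointer table, $a_{t+1}=16mna_t$, and at least $mn|I|/2$ addresses in $A_{t+1}$ are live. For a data table, $a_{t+1}=na_t$, and at least $n|I|/4$ are live. So the live fraction drops by a factor of at most 32. In both cases

$$a_{t+1}\ge\kappa na_t/2.\tag{3}$$

As $\Delta=o(a_t)$, the set $R'$ has density $2^{-o(a_{t+1})}$. It remains to secure (b) and (c) at cost $o(a_{t+1})$.

*Securing (b).* By causality, the states on $B_t$ depend only on $B_t$ and $y$. Pin them for each table in $Z_t$. The cost is at most $\kappa ga_tb$, which is $o(a_{t+1})$ by (3). This proves (b) for $s=t$. The cases $s<t$ are inherited from $\mathcal F_{t-1}$.

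*Securing (c).* If $t\ge\ell-1$, then $\tau(t+1)=\tau(t)$ and (c) is inherited too. Assume $t\le\ell-2$.

For each tuple in $Z_0\times\dots\times Z_{t-1}$, choose a *representative* input in $\mathcal F_{t-1}$ that extends it. Let $J$ be the set of positions to the left of $B_t$. The states on $J$ depend only on $y$. For each representative and each position of $B_0$, take the state of that position after layer $t$ as the querying state, and pin the summaries of $J$ in layer $t+1$. The representatives do not range over $Z_t$, so the cost is at most

$$(16mn^r)\cdot m^{t-1}\cdot 2n^r\cdot b=32\,m^{t+1}b.$$

This is $o(a_{t+1})$, because $a_{t+1}=(16mn)^{t+1}$. Let $R_t$ be the remaining set.

Take $z,z'\in\mathcal F_t$ with the same $B_0,\dots,B_t$. They have the same representative. By (c) for $t-1$, their states on $B_0$ after layer $t$ are close to those of the representative. By Lemma 2.1 and the pinning, the summaries of $J$ that a position of $B_0$ receives in layer $t+1$ are therefore close for $z$ and $z'$. All other positions it attends to lie in $B_0,\dots,B_t$. There the states of $z$ and $z'$ after layer $t$ are close, using (b) for $B_1,\dots,B_t$. Lemma 2.1 now shows that the states on $B_0$ after layer $t+1$ are close. □

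### 2.4 Conclusion

*Proof of Theorem 1.1.* Apply Proposition 2.3 with $t=r$, and pick a live address $(\pi_0,\dots,\pi_{\ell-2};w_1,\dots,w_{r+1})\in A_{r+1}$. Let $B_0\in Z_0$ encode $\pi_0$ and $(w_1,\dots,w_r)$. By liveness we can fix pointer tables $B_t\in Z_t$ that produce the pointers $\pi_1,\dots,\pi_{\ell-2}$.

Also by liveness, the two contents retained for each data table $B_t$ differ at $\alpha_t$. Choosing among them gives, for every $d\in\{0,1\}^{2K}$, an input $z(d)\in\mathcal F_r$ with retrieved word $d$. Its $j$-th data table depends only on $d_j$.

Consider the states after layer $\ell-1$, and form a sequence of *substitute states* for $d$. On the $j$-th data table, use the states of $z(1^{2K})$ if $d_j=1$. Everywhere else, use those of $z(0^{2K})$. The substitutes are close to the true states of $z(d)$: on the tables by (b), on $B_0$ by (c), and on the prefix by causality.

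Let $S(d)$ be the output of the last layer on the substitutes. By Lemma 2.1,

$$|S(d)-T(z(d))|\le2^{O(p)}\delta<2^{-p-1}$$

once $C$ is large enough. By the definition of precision,

$$S(d)-2^{-p-1}>0\iff\mathsf{PowGraph}_k(d)=1.\tag{4}$$

The substitute state $\xi^*$ of position $N$ does not depend on $d$. For each head of the last layer, replace each data table by its summary for $\xi^*$, after adding all positions outside the data tables to the first data table. This leaves $2K$ positions. The score $\lambda^h_j$ and value $\mu^h_j$ of the $j$-th one in head $h$ depend only on $d_j$. Embed the pair $(j,d_j)$ as

$$\big(1,\ \xi^*,\ 2^{-p-1},\ (\lambda^h_j,\mu^h_j)_{h\le H_\ell}\big).$$

Let head $h$ of a one-layer transformer use query $1$, key $\lambda_j^h$ and value $(\mu_j^h,\xi^*,2^{-p-1})$. Applying $\Phi_\ell$ and subtracting the last coordinate computes $S(d)-2^{-p-1}$ from the head outputs alone.

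The dimension, matrices and network of this transformer depend only on $T$. Since $K$ was arbitrary, we have an embedding satisfying (4) at every length $2K$. The transformer has $H_\ell<k$ heads, contradicting Theorem A. □

## 3 The upper bound

Both constructions end with the partial fraction identity used by Steifer & Naskręcki. For $G(u)=\prod_{c=2}^{k+1}(u+c)$,

$$-1+\sum_{c=2}^{k+1}\frac1{G'(-c)}\cdot\frac{v-(-c)^k}{u+c}=\frac{v-u^k}{G(u)}.\tag{5}$$

As functions of $u$, both sides have at most simple poles, with equal residues, and both tend to $-1$ at infinity.

*Proof of Theorem 1.2.* Let $g(i)=\lceil\log_2i\rceil$. The *role* of position $i$ is its block, address and place within a cell or field in a word of length $2^{g(i)}$, if it has one. At length $N=2^g$, every block position has $g(i)=g$, so its role is the true one.

The embedding stores $z_i$ in one coordinate. Its other coordinates hold the functions of $i$ used below. Their number depends only on $k,\ell$, and they are bounded by a polynomial in $i$. The embedding is thus additive and length-independent. Each network but the last keeps its input state and appends the head outputs. We only use head outputs at position $N$. A score may be any fixed sum of products of a coordinate at $N$ and a coordinate at $i$.

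We can *restrict* a head to a set of roles by adding $N^{C'}(g(i)-g-\chi(i))$ to its scores, where $\chi(i)$ is 0 for these roles and 1 otherwise. This term vanishes on the desired positions and is at most $-N^{C'}$ elsewhere. All other terms are polynomially bounded, independently of $C'$. For a large constant $C'$, the undesired positions therefore have *negligible* total weight, meaning $N^{-\omega(1)}$. Negligible errors stay negligible through $\ell$ layers, by the estimates of Lemma 2.1.

*The first layer.* Restrict one head to the pointer in $B_0$. Give the bit of significance $2^s$ the score $s\ln2$ and the value $z_i$. The output is $\pi_0/(2^\beta-1)$, up to a negligible error.

Put $E=n^3$, and let $\theta(w')=\sum_{s\le t}w'_sE^{-s}$ for $w'\in[n]^t$. Restrict the second head to the selector field. Give the position $i$ with index $w'$ the score $N^2z_i+Ni$ and the value $(\theta(w'),\theta(w')^2)$. The position with index $w$ wins by at least $N$. The output is $(\theta(w),\theta(w)^2)$, up to a negligible error.

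*Finding a cell.* Give each position in the cell of $B_t$ with address $(\pi'_0,\dots,\pi'_{\tau(t)-1};w')$ the *matching score*

$$E\sum_{s<\tau(t)}\big(2\pi_s\pi'_s-(\pi'_s)^2\big)-E^{2t+1}\big(\theta(w)-\theta(w')\big)^2.\tag{6}$$

It is affine in $\theta(w)$, $\theta(w)^2$ and the numbers $\pi_s/(2^\beta-1)$, with coefficients determined by the position. They are polynomially bounded because $E^{2r+1}\le N$.

If $w'$ is a prefix of $w$, then $|\theta(w)-\theta(w')|\le2nE^{-t-1}$. Otherwise the two first differ at some $s\le t$, and the distance is at least $E^{-s}-2nE^{-s-1}\ge E^{-t}/2$. Subtract $E\sum_{s<\tau(t)}\pi_s^2$ from (6). This does not affect attention among tables with the same $\tau(t)$. The result lies in $[-4/n,0]$ on the cell $\alpha_t$ and is at most $-E/4$ on every other cell. Since $n\ge g$, the other cells receive negligible weight.

*The middle layers.* For $1\le t\le\ell-2$, restrict the head of layer $t+1$ to $B_t$. Use the value $z_i$ and the matching score, plus $s\ln2$ for the bit of significance $2^s$. The matching score is constant within a cell, so the output is $\pi_t/(2^\beta-1)$, up to a negligible error.

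*The last layer.* Call a data table an $x$-table or a $y$-table according to the bit of $d=(x_1,y_1,\dots,x_K,y_K)$ it supplies. For $c=2,\dots,k+1$, restrict a head to the data tables and use:

| | score | value |
|---|---|---|
| $x$-table | matching score $+\ln(c-1+z_i)$ | $0$ |
| $y$-table | matching score | $K^{1-k}\big(z_i+\frac1{2K}\big)-(-c)^k$ |

The new terms are fixed linear combinations of functions of $i$ and products $z_i\eta(i)$ with $\eta(i)\in[0,1]$. The first network supplies these products at every position, as $\mathrm{ReLU}(z_i+\eta(i)-1)$.

If only the $2K$ addressed cells received weight, and their matching scores were equal, head $c$ would output

$$\frac{K^{1-k}(|y|+\frac12)-K(-c)^k}{|x|+cK}=\frac{v-(-c)^k}{u+c},\qquad u=\frac{|x|}K,\quad v=\frac{|y|+\frac12}{K^k}.$$

The matching scores of these cells differ by at most $4/n$, and the values are bounded in terms of $k$. The true output is therefore within $O(1/n)$ of this one. By (5), a fixed affine function of the heads equals

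$$S=\frac{|y|+\frac12-|x|^k}{K^kG(u)}+O(1/n).$$

The fraction has absolute value at least $1/(2K^kG(1))$, while $K\le1+\log_2g$ and $n\ge g$. So for $g\ge g_0$ we have $S\ge1/N$ if $|y|\ge|x|^k$, and $S<0$ otherwise.

Finally, let a positional coordinate equal $1$ at the positions $2^g$ with $g\ge g_0$, and $-1$ elsewhere. The last network outputs the minimum of $S$ and this coordinate. This rejects all other lengths, and the precision is $O(\log N)$. □

In one layer no network precedes attention, so the products $z_i\eta(i)$ are unavailable. We use the last position as a reference of fixed weight, much as Rajaraman et al. (2026) use their query token. Here that position carries an input bit, which the query must cancel.

*Proof of Theorem 1.3.* Fix the length $2K$ and parameters $M,\varepsilon>0$. For $c=2,\dots,k+1$, let head $c$ have

$$\text{query }(M,\ 1-z_{2K},\ 1),\qquad\text{key }(z_i,\ M\mathbf 1\{i=2K\},\ \zeta_i-M),\qquad\text{value }z_i/c+\nu_i,$$

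where $\zeta_i$ and $\nu_i$ are as follows:

| position | $\zeta_i$ | $\nu_i$ |
|---|---|---|
| $x_1,\dots,x_K$ | $0$ | $-1/c$ |
| $y_1,\dots,y_{K-1}$ | $\ln\varepsilon$ | $1/\varepsilon-1/c$ |
| $y_K$ | $\ln c$ | $\big(\frac12-(-c)^k\big)/c$ |

All three are fixed linear images of an additive embedding whose dimension depends only on $k$. The score is $M(z_i-1)+\zeta_i$ for $i<2K$, and $\ln c$ for $i=2K$. As $M\to\infty$, the output tends to

$$\frac{|y|+\frac12-(-c)^k}{|x|+c+\varepsilon(|y|-y_K)}.$$

Let $\varepsilon\to0$ next. The affine function in (5) then tends to $(|y|+\frac12-|x|^k)/G(|x|)$, which is nonzero and has the required sign. There are finitely many inputs of length $2K$, so some $\varepsilon$ and $M$ work for all of them. These parameters occur only in the positional encoding. □

## 4 Unmasked attention and unlimited precision

We now prove Theorem 1.4. Consider words over $\{0,1,2\}$ that end in 0 and contain every letter. Their letter frequencies $(f_0,f_1,f_2)=(1-x-y,x,y)$ range over the rational points of the open triangle $\Omega=\{x,y>0,\ x+y<1\}$.

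In a position-free transformer, positions with the same letter have the same state. At a given querying letter, a head outputs

$$\frac{f_0v_0+f_1e^{\sigma_1-\sigma_0}v_1+f_2e^{\sigma_2-\sigma_0}v_2}{f_0+f_1e^{\sigma_1-\sigma_0}+f_2e^{\sigma_2-\sigma_0}},\tag{7}$$

where scores and values are now indexed by letters. These formulas define a continuous function $T(x,y)$ on all of $\Omega$.

A *slot* is a head of one of the layers $2,\dots,\ell$ together with a querying letter, where the letter must be 0 in the last layer. Each slot contributes two exponentials to (7), for a total of $\rho(T)$. The exponentials of the first layer are constants.

A *boundary function* of $T$ is a real analytic function $\varphi$ on an open interval, with graph in $\Omega$, such that each point of the graph is a limit both of points with $T>0$ and of points with $T\le0$.

### 4.1 From heads to differential equations

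**Proposition 4.1.** *If $\varphi$ is a boundary function of a position-free transformer $T$ and $\rho=\rho(T)$, then $x,\varphi,\varphi',\dots,\varphi^{(\rho)}$ are algebraically dependent over $\mathbb R$.*

*Proof.* An activation pattern replaces each ReLU, at each letter, by the identity or by zero. Under a fixed pattern, all intermediate quantities are analytic on $\Omega$. They lie in the $\mathbb R$-algebra $\mathcal R$ generated by $x$, $y$, the $\rho$ exponentials, and the reciprocals of the denominators in (7).

Since $\Omega$ is connected, $\mathcal R$ is an integral domain. Its transcendence degree is at most $\rho+2$. It is closed under $\partial_x$ and $\partial_y$, by induction over the layers using $\partial e^\sigma=e^\sigma\partial\sigma$ and $\partial(1/Z)=-Z^{-2}\partial Z$.

List the preactivations and final outputs of all patterns, omitting those that are identically zero. Suppose that no listed function vanishes at some point. Then, gate by gate, every true preactivation has constant sign near that point, and so does $T$. Hence the product of the listed functions vanishes on the graph $\Gamma$ of $\varphi$. By analyticity, one of them, say $\Psi$, vanishes on all of $\Gamma$. Let $\mathcal R$ be the algebra of its pattern.

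Restrictions to $\Gamma$ of elements of $\mathcal R$ are analytic functions of $x$. Let $\mathcal K$ be their field of fractions. The kernel of the restriction map is a prime ideal containing $\Psi\ne0$, so $\mathcal K$ has transcendence degree at most $\rho+1$.

Some derivative $\partial_y^j\Psi$ does not vanish identically on $\Gamma$, since otherwise $\Psi$ would vanish on an open set. Take the least such $j$ and put $\Psi_*=\partial_y^{j-1}\Psi$. Differentiating $\Psi_*(x,\varphi(x))=0$ gives

$$\varphi'=-\frac{\partial_x\Psi_*}{\partial_y\Psi_*}\bigg|_\Gamma\in\mathcal K.$$

By the chain rule, $\mathcal K$ is closed under $d/dx$. It thus contains the $\rho+2$ functions $x,\varphi,\dots,\varphi^{(\rho)}$, which must be dependent. □

### 4.2 A boundary of full order

**Proposition 4.2.** *For all $\ell\ge2$ and $H_1,\dots,H_\ell\ge1$, some position-free transformer $T$ with these head counts has a boundary function $\varphi$ such that $x,\varphi,\dots,\varphi^{(\rho-1)}$ are algebraically independent, where $\rho=\rho(T)$. Moreover, $T$ is positive just above the graph of $\varphi$ and negative just below it.*

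*Proof.* *The transformer.* Embed letters as unit vectors, and let the states retain everything computed so far. A uniform head in the first layer computes $(x,y)$. For each letter $a$, with indicator $\mathbf 1_a$, the first network computes $x\mathbf 1_a=\mathrm{ReLU}(x+\mathbf 1_a-1)$.

Choose $\rho$ reals $\lambda_{j1},\lambda_{j2}$, two for each slot $j$, linearly independent over $\mathbb Q$. With the products just computed, slot $j$ can give the three letters the scores $0$, $\lambda_{j1}(x-\frac13)$ and $\lambda_{j2}(x-\frac13)$. Let the value be $\mathbf 1_0$. The slot then outputs

$$o_j=\frac{f_0}{f_0+xt_{j1}+yt_{j2}},\qquad\text{evaluated at } t_i=t_i(x)=e^{\lambda_i(x-1/3)}.$$

Here and below, $i$ ranges over the $\rho$ double indices.

Let slot 1 belong to the last layer, and let $\gamma_0,\gamma_1,\gamma_2$ be its total attention weights on the three letters. Give it a second value coordinate, the sum of the head outputs of layers $2,\dots,\ell-1$ at the attended position. Writing $a(j)$ for the querying letter of slot $j$, the last network can compute

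$$U(x,y,t)=\sum_{j\text{ in layer }\ell}o_j+\sum_{j\text{ in earlier layers}}\gamma_{a(j)}\,o_j.$$

We regard $U$ as a rational function of independent variables $x,y,t$. For a small $\varepsilon>0$, let $T(x,y)=F(x,y,t(x))$, where

$$F(x,y,t)=y-\tfrac13+\varepsilon\big(U(x,y,t)-U(\tfrac13,\tfrac13,\mathbf 1)\big).$$

*Every exponential matters.* We claim that at $x=y=\frac13$ the functions $t_i\partial_{t_i}U$ are linearly independent over $\mathbb R$. Suppose that $\mathfrak d=\sum_ic_it_i\partial_{t_i}$ annihilates $U$ there. We have $o_j=1/L_j$ with $L_j=1+t_{j1}+t_{j2}$.

For $j\ne1$, the variables of slot $j$ occur in a single term $W/L_j$ of $U$, where $W\ne0$ does not involve them. The only possible double pole of $\mathfrak dU$ along $L_j=0$ comes from

$$-W(c_{j1}t_{j1}+c_{j2}t_{j2})/L_j^2.$$

As $L_j$ divides no nonzero homogeneous linear form, $c_{j1}=c_{j2}=0$. Now let all variables outside slot 1 tend to infinity. This leaves $\mathfrak do_1=0$, so $c_{11}=c_{12}=0$ as well.

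*The boundary.* Apply the implicit function theorem with $\varepsilon$ as a parameter. It gives a ball $\mathcal V$ around $(x,t)=(\frac13,\mathbf 1)$ on which, for all small $\varepsilon$, the equation $F=0$ has an analytic solution $y=Y(x,t)$ with $\partial_yF>0$. The solution depends continuously on $\varepsilon$ and equals $\frac13$ for $\varepsilon=0$. Put

$$\psi_i=t_i\partial_{t_i}Y=-\varepsilon\,\frac{t_i\partial_{t_i}U}{\partial_yF}\bigg|_{y=Y}.$$

By the claim, there are $\rho$ points $(\frac13,t)\in\mathcal V$ at which the values of the functions $t_i\partial_{t_i}U(\frac13,\frac13,t)$ form an invertible matrix. The matrix of values of $-\psi_i/\varepsilon$ tends to it as $\varepsilon\to0$. Fix $\varepsilon>0$ so small that the $\psi_i$ are linearly independent.

Let $\varphi(x)=Y(x,t(x))$ for $x$ near $\frac13$. Since $\partial_yF>0$, this is a boundary function with the stated signs on its two sides.

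*Independence of its derivatives.* Let $\mathcal A$ be the ring of analytic functions on $\mathcal V$ that are algebraic over $\mathbb R(x,t)$. It contains $Y$ and is closed under differentiation. We use the following fact.

$(*)$ If an element of $\mathcal A$ vanishes along the curve $t=t(x)$ near $x=\frac13$, then it is zero.

Indeed, a nonzero element satisfies a polynomial equation with coefficients in $\mathbb R[x,t]$ and nonzero constant term. That constant term would vanish along the curve. This is impossible, since distinct monomials in $t$ become exponentials with distinct rates, and these are linearly independent over $\mathbb R[x]$.

Let $\mathcal D=\partial_x+\sum_i\lambda_it_i\partial_{t_i}$. Along the curve, $\mathcal D$ acts as $d/dx$. Suppose that a nonzero polynomial vanishes on $(x,\varphi,\dots,\varphi^{(\rho-1)})$. By $(*)$, it vanishes on the image of the map

$$\mathcal V\to\mathbb R^{\rho+1},\qquad(x,t)\mapsto(x,Y,\mathcal DY,\dots,\mathcal D^{\rho-1}Y).$$

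The image has empty interior, so the Jacobian determinant is identically zero. Each $t_i\partial_{t_i}$ commutes with $\mathcal D$, and hence $\det(\mathcal D^s\psi_i)_{0\le s<\rho,\;i}=0$.

Along the curve, this determinant is the Wronskian of the functions $\psi_i(x,t(x))$. Analytic functions with zero Wronskian are linearly dependent. By $(*)$, the $\psi_i$ are then linearly dependent on $\mathcal V$, contrary to the choice of $\varepsilon$. □

### 4.3 Conclusion

*Proof of Theorem 1.4.* Take $T$ and $\varphi$ from Proposition 4.2, and let $T'$ be a position-free transformer accepting the same language. Each point of the graph of $\varphi$ is a limit of rational points with $T>0$ and of rational points with $T<0$. These points come from words, so $\varphi$ is also a boundary function of $T'$.

By Proposition 4.1, the functions $x,\varphi,\dots,\varphi^{(\rho(T'))}$ are algebraically dependent. By Proposition 4.2, this forces $\rho(T')\ge\rho(T)$. □

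## AI tools usage

This paper was written by an AI system. Its proofs have not been checked in a proof assistant.

## References

Lijie Chen, Binghui Peng, and Hongxun Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

Gavin Dooley, Andy Yang, Yijia Jessica Zhu, David Chiang, Peter Cholak, and Anand Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

Khashayar Filom, Konrad Paul Kording, and Roozbeh Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859, 2020.

Jacob Fox and Benny Sudakov. Dependent random choice. *Random Structures & Algorithms*, 38:68–99, 2011.

Daniel Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

Askold G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

Alexander Kozachinskiy, Tomasz Steifer, and Przemysław Wałęga. Parity, sensitivity, and transformers. arXiv:2602.05896, 2026.

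Rajmohan Rajaraman, Ravi Sundaram, and Amanuel Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

Marco Sälzer, Chris Köcher, Alexander Kozachinskiy, Georg Zetzsche, and Anthony W. Lin. The counting power of transformers. arXiv:2505.11199, 2025.

Tomasz Steifer and B. Naskręcki. H+1 heads express more than H heads. Manuscript, 2026.

Amanuel Tesfaye, Zeno Kujawa, Rajmohan Rajaraman, and Ravi Sundaram. Two (narrow) heads are better than (an arbitrarily wide) one. In *International Conference on Learning Representations*, 2026.

Jasper van Doornmalen, Alexander Kozachinskiy, Corinna Mathwieser, Tomasz Steifer, Felipe Urrutia, José Verschae, and Przemysław Wałęga. Transformer heads looking for order. arXiv:2609.25588, 2026.
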